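\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\HW}{\alpha_{\mathrm{HW}}}

\title{A Reflection Principle for GI/H/n Queues:\\ Sharp Bounds on the Halfin--Whitt Delay Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much the shape of a hyper-exponential service distribution can change the probability that all servers of a GI/H/n queue are busy. Let the traffic intensity be $1-\beta/\sqrt n$, and let the inter-arrival time have a density and a finite moment of order greater than two. We prove that the limit of this probability is at most $2(1-\Phi(\beta/\sqrt z))$, where $z$ is the asymptotic peakedness. This is twice the value given by the infinite-server queue. The bound holds for any number of job types, and the factor 2 is best possible. We also prove that Whitt's peakedness approximation is a lower bound. Together these results give the smallest interval that contains the normalized spare capacity for all hyper-exponential distributions.
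\end{abstract}

\section{Introduction}

The jobs in a data center are of many types, and their mean sizes can differ by orders of magnitude. The GI/H/n queue, with renewal arrivals and hyper-exponential service times, is a simple model of such a system. Zheng, Shroff and Sinha \cite{zss} used it to decide how many machines should be kept active. In their Minimal-Waiting-Time (MWT) class, the probability that all $n$ servers are busy must tend to a given $\alpha\in(0,1)$. They compared the queue with an artificial system that has one pool of servers for each of the $k$ job types, and gave bounds $L\le\lim(1-\rho_n)\sqrt n\le U$, where $\rho_n$ is the traffic intensity.

These bounds separate as types are added. For Poisson arrivals and types of equal load, $L$ is of order $1/\sqrt k$ and $U$ is of order $\sqrt{k\log k}$. This raises the question studied here: \emph{how many servers can a mixture of job types really cost, and what are the best values of $L$ and $U$ that hold for every $k$?}

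The regime $\rho_n=1-\beta/\sqrt n$ is that of Halfin and Whitt \cite{hw}. The limiting delay probability $\alpha(\beta)$ is known explicitly for exponential service \cite{hw}, for a mixture of one exponential and an atom at zero \cite{whitt05}, and for deterministic service \cite{jmm}. For other distributions, Whitt \cite{whitt04} proposed as an approximation the Halfin--Whitt formula evaluated at $\beta/\sqrt z$, where $z$ is the asymptotic peakedness. For hyper-exponential service the process limit is a $k$-dimensional diffusion \cite{pr,dht}. Its steady state is studied in \cite{dg,gg,ar}, but no formula for it is known.

The closest earlier bounds that we know are Goldberg's \cite{goldberg}. For general service times he proves $\alpha(\beta)\le e^{-\epsilon_1\beta^2}$ for large $\beta$ and $\alpha(\beta)\le1-\epsilon_2\beta$ for small $\beta$. His constants depend on moments of the service time, as do the non-asymptotic bounds of \cite{lg,hong}, so they are not uniform over hyper-exponential distributions. He also notes that direct comparison with the infinite-server queue bounds $\alpha(\beta)$ only from below.

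The contributions of this paper, under the assumptions of Section~\ref{model}, are as follows.
\begin{itemize}
\item The main result is the upper bound $\alpha(\beta)\le2(1-\Phi(\beta/\sqrt z))$. It follows from a comparison, in convex order, of the number of idle servers with a Brownian motion absorbed at zero.
\item We show that Whitt's approximation is a lower bound, whatever the variability of the arrivals.
\item We show that both bounds are sharp. The lower bound is attained by one type, and the upper bound is approached by many types on widely separated time scales. This determines the best $L$ and $U$.
\end{itemize}

The proof uses several classical ideas: the description of exponential mixtures by birth--death passage times \cite{keilson}, the total positivity of tridiagonal systems \cite{km,schwarz}, the action of a diffusion semigroup on one-forms \cite{el}, and bounds on a distribution through a Stein kernel \cite{nv}. The steps that we believe to be new are a second-order positivity property of the steady state (Lemma~\ref{ibp}) and an interpolation that exploits it (Lemma~\ref{interp}).

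Section~\ref{model} describes the model and its diffusion limit. The bounds are proved in Section~\ref{analysis}, and their sharpness in Section~\ref{sharp}. Section~\ref{apply} applies them to the sizing of a cloud, and Section~\ref{conclude} concludes.

\section{System Model and Preliminaries}\label{model}

\subsection{System Model}

There are $n$ identical servers and an unbounded first-come-first-served (FCFS) buffer. The inter-arrival times are independent copies of $\xi/\lambda_n$. Throughout the paper, $\xi$ has a density, mean $1$, variance $c^2$, and a finite moment of some order greater than $2$. The service times are i.i.d., independent of the arrivals, with tail
\[
\bar F(t)=\sum_{i=1}^kP_ie^{-\mu_it},\qquad 0<\mu_1<\dots<\mu_k,\quad P_i>0,\quad \sum_iP_i=1 .
\]
We choose the unit of time so that $\sum_iP_i/\mu_i=1$. The traffic intensity is $\rho_n=\lambda_n/n<1$, and $Q_n$ is the time-stationary number of jobs in the system. We call $P\{Q_n\ge n\}$ the delay probability. The asymptotic peakedness is
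\begin{equation}\label{z}
z=1+(c^2-1)\int_0^\infty\bar F(t)^2dt=1+(c^2-1)\sum_{i,l}\frac{P_iP_l}{\mu_i+\mu_l}.
\end{equation}
For Poisson arrivals, $z=1$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put
\[
\bar\Phi=1-\Phi,\qquad \HW(x)=\bigl[1+x\Phi(x)/\phi(x)\bigr]^{-1}.
\]
We write $e_j$ for the unit vectors and $\one$ for the vector of ones. Inequalities between vectors or matrices are entrywise.

\subsection{The Diffusion Limit}

Fix $\beta>0$, and let $q(x)=(x-\beta)^+$ and $\mathbf P=(P_1,\dots,P_k)^\top$. Consider
\begin{equation}\label{Y}
dY=-\diag(\mu_i)\bigl(Y-q(S)\mathbf P\bigr)dt+d\mathcal B,\qquad S=\one\cdot Y,
\end{equation}
where $\mathcal B$ is a Brownian motion with covariance matrix $2\diag(P_i)+(c^2-1)\mathbf P\mathbf P^\top$. The next lemma assembles known results.

\begin{lemma}\label{limit}
The diffusion \eqref{Y} has a unique stationary law, and this law has a density. If $\rho_n=1-\beta/\sqrt n$, then $(Q_n-n)/\sqrt n\Rightarrow S-\beta$, with $Y$ stationary.
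\end{lemma}

\begin{proof}
Let $Y^n_i$ be the number of type $i$ jobs in the system, centered by $\lambda_nP_i/\mu_i$ and divided by $\sqrt n$. If the scaled initial states converge in law, then $Y^n$ converges to the solution of \eqref{Y} (\cite{pr}; see also \cite[Theorem 2]{dht}, where the centering is $nP_i/\mu_i$). Under our assumptions, the sequence $(Q_n-n)^+/\sqrt n$ is tight \cite[Theorem 1]{gg}.

In steady state, the number of type $i$ jobs is at least their number in the infinite-server queue with the same input. The latter has mean $\lambda_nP_i/\mu_i$ and variance $O(n)$. Thus each $Y_i^n$ is tight from below and their sum is tight from above, so the stationary vectors $Y^n$ are tight. Every limit point is stationary for \eqref{Y}. The drift of \eqref{Y} is Lipschitz and its covariance matrix is nonsingular, so there is at most one stationary law, and it has a density.
\end{proof}

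We may therefore define
\[
\alpha(\beta)=\lim_{n\to\infty}P\{Q_n\ge n\}=P\{S>\beta\},\qquad I=(\beta-S)^+ .
\]
The variable $I$ is the limit in law of the number of idle servers divided by $\sqrt n$.

\section{Heavy Traffic Analysis for the MWT Class}\label{analysis}

\begin{proposition}\label{main}
For the system of Section~\ref{model}, with any $k\ge1$ and any $\beta>0$,
\begin{equation}\label{bounds}
\HW\bigl(\beta/\sqrt z\bigr)\le\alpha(\beta)\le2\bar\Phi\bigl(\beta/\sqrt z\bigr).
\end{equation}
Moreover, let $I^*$ be the position at time $z$ of a standard Brownian motion started at $\beta$ and absorbed at $0$. Then $I$ is smaller than $I^*$ in convex order.
\end{proposition}

To prove Proposition~\ref{main}, we replace the $k$ parallel job types by an artificial system of $k$ stages in a line. The drift then becomes tridiagonal, which gives an integration by parts formula whose coefficients have known signs. We use this formula to move from $I$ to a normal variable along a path on which the expectations of suitable odd functions decrease.

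\subsection{An Artificial System of Stages}

\begin{lemma}\label{stages}
There is a birth--death chain on $\{0,\dots,k\}$, with upward rates $a_1,\dots,a_{k-1}>0$, $a_k=0$, and downward rates $d_1,\dots,d_k>0$, whose passage time from $1$ to $0$ has tail $\bar F$. Here $d_1=\sum_iP_i\mu_i$.
\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=1$ being clear. The transform $\hat F(x)=\sum_iP_i\mu_i/(x+\mu_i)$ has $k-1$ zeros $-\nu_l$, lying between its poles, and $\hat F'(-\nu_l)<0$. Partial fractions and $\hat F(0)=1$ give
\[
d_1/\hat F(x)=x+d_1+a_1\bigl(1-\hat F_1(x)\bigr),
\]
where $a_1>0$ and $\hat F_1$ is the transform of a hyper-exponential law with rates $\nu_l$. This is the first-step equation for the passage time from $1$ to $0$ when the passage time from $2$ to $1$ has transform $\hat F_1$.
\end{proof}

Let $T$ be the $k\times k$ tridiagonal matrix with $T_{jj}=a_j+d_j$, $T_{j+1,j}=-a_j$ and $T_{j-1,j}=-d_j$. Define
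\[
m(t)=e^{-tT}e_1,\qquad r=T^{-1}e_1=\int_0^\infty m(t)\,dt,\qquad A=-T+d_1e_1e_1^\top .
\]
Then $\one^\top T=d_1e_1^\top$, $\one\cdot m=\bar F$, $\one\cdot r=1$ and $d_1r_1=1$. The matrix $A$ is the forward generator of the chain on $\{1,\dots,k\}$ with the jump to $0$ removed, and $Ar=0$. By reversibility, $T\diag(r)$ is symmetric. Put
\begin{equation}\label{C}
C=\diag(r)+(c^2-1)\int_0^\infty mm^\top dt,\qquad
\eta=C\one=\int_0^\infty\bigl(1+(c^2-1)\bar F\bigr)m\,dt .
\end{equation}
All entries of $\eta$ are positive, $\one\cdot\eta=z$, and
$TC+CT^\top=2T\diag(r)+(c^2-1)e_1e_1^\top$.

\begin{lemma}\label{coord}
A linear change of variables turns \eqref{Y} into
\begin{equation}\label{X}
dX=-Z\,dt+dW,\qquad Z=TX-q(S)e_1,\qquad S=d_1X_1,
\end{equation}
where $W$ is a Brownian motion with covariance matrix $h+h^\top$, and $h=T^{-1}C$. In these variables, $I=\beta-\one\cdot Z$.
\end{lemma}

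\begin{proof}
The matrix $T$ is self-adjoint for $\langle x,y\rangle=\sum_jx_jy_j/r_j$. Since $\one\cdot m=\bar F$, its eigenvalues are the $\mu_i$, and $e_1=\sum_iP_i\Lambda_i$ for orthogonal eigenvectors $\Lambda_i$ with $\one\cdot\Lambda_i=1$. Also
\[
P_i\langle\Lambda_i,\Lambda_i\rangle=\langle e_1,\Lambda_i\rangle=\one^\top T\Lambda_i=\mu_i .
\]
Hence $\diag(r)=\sum_i(P_i/\mu_i)\Lambda_i\Lambda_i^\top$ and $T\diag(r)=\sum_iP_i\Lambda_i\Lambda_i^\top$. The vector $\tilde Y=\sum_iY_i\Lambda_i$ therefore has coordinate sum $S$, drift $-T(\tilde Y-q(S)e_1)$ and noise covariance $TC+CT^\top$. Take $X=T^{-1}\tilde Y$.
\end{proof}

For $0\le\theta\le1$ let $M(\theta)=-T+\theta d_1e_1e_1^\top$. Let $M^{[2]}(\theta)$ be the matrix of the map $\Omega\mapsto M(\theta)\Omega+\Omega M(\theta)^\top$ on antisymmetric matrices, in the coordinates $(\Omega_{ij})_{i<j}$. We use the following facts repeatedly.

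\begin{lemma}\label{positive}
For any measurable $\theta_t\in[0,1]$, the linear differential equations with matrices $M(\theta_t)$ and $M^{[2]}(\theta_t)$ have nonnegative propagators. If $\theta_t\le1-\eps<1$, these propagators decay exponentially, uniformly over such functions $\theta_t$.
\end{lemma}

\begin{proof}
The matrix $M=M(\theta)$ is tridiagonal with nonnegative off-diagonal entries. For $i<j$, the entry $(M\Omega+\Omega M^\top)_{ij}$ involves only $\Omega_{ij}$, $\Omega_{i\pm1,j}$ and $\Omega_{i,j\pm1}$. Each of these is a coordinate or is zero, so $M^{[2]}$ also has nonnegative off-diagonal entries. This gives nonnegativity. Both matrices increase with $\theta$, so the propagators are dominated by those for the constant $\theta=1-\eps$. The latter decay because $M(1-\eps)$ generates a finite irreducible chain with killing.
\end{proof}

Next we smooth the drift. Fix a random variable $\upsilon$ with a smooth density supported in $[0,1]$, and set
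\[
q_\eps(x)=(1-\eps)E(x-\beta-\eps\upsilon)^+,\qquad 0<\eps\le1 .
\]
This function is convex, its derivatives of all positive orders are bounded, and $0\le q_\eps'\le1-\eps$. Also $q_1=0$, and $q_\eps\uparrow q_0:=q$ as $\eps\downarrow0$.

Let $X^0$ be a stationary solution of \eqref{X} on the whole time axis. With $q_\eps$ in place of $q$, solutions driven by the same noise approach each other exponentially fast, by Lemma~\ref{positive}. There is thus a stationary solution $X^\eps$ driven by $W$, and it has all moments. Define $S^\eps$, $Z^\eps$ and $I^\eps=\beta-\one\cdot Z^\eps$ accordingly. The process $G=S^1$ is centered and Gaussian.

\begin{lemma}\label{smooth}
As $\eps\downarrow0$, we have $X^\eps\uparrow X^0$ almost surely and $I^\eps\to I$ in $L^1$. Moreover, $EI=\beta$.
\end{lemma}

\begin{proof}
For $0\le\eps'<\eps$, the difference $D=X^{\eps'}-X^\eps$ satisfies $\dot D\ge M(\theta_t)D$ for some $\theta_t\in[0,1-\eps]$. Integrate from time $-t$ and let $t\to\infty$. Lemma~\ref{positive} and stationarity give $D\ge0$. The increasing limit of $X^\eps$ is thus a stationary solution of \eqref{X} lying below $X^0$. It has the same law as $X^0$, so it equals $X^0$.

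We have $I^\eps\le(\beta-S^\eps)^+\le(\beta-G)^+$, and $I^\eps$ is integrable for all $\eps\ge0$. The stationary process $\one\cdot X^\eps$ has drift $I^\eps-\beta$, so $EI^\eps=\beta$ by the ergodic theorem. Now apply Scheff\'e's lemma to $(\beta-G)^+-I^\eps$.
\end{proof}

\subsection{Integration by Parts in Steady State}

In this subsection $\eps>0$ is fixed and is omitted from the notation. Let $M=M(q'(S))$, the Jacobian of the drift. Let $\Omega$ be the bounded stationary solution of
\begin{equation}\label{Omega}
\dot\Omega=M\Omega+\Omega M^\top+q'(S)\bigl(e_1\eta^\top-\eta e_1^\top\bigr).
\end{equation}
It is antisymmetric, and Lemma~\ref{positive} gives $\Omega_{ij}\ge0$ for $i<j$. Put
\begin{equation}\label{zeta}
\Pi=h+\Omega,\qquad \zeta_j=d_1\Pi_{1j}=\eta_j+d_1\Omega_{1j}\ge\eta_j .
\end{equation}
Here we used $d_1e_1^\top h=\one^\top C$. A function $g(x,\omega)$, where $\omega=(\omega_{ij})_{i<j}$, is called \emph{admissible} if it is smooth and if it and each of its derivatives are bounded whenever $\omega$ is bounded.

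\begin{lemma}\label{ibp}
There is a bounded random matrix $\Xi\ge0$, with rows indexed by the pairs $i<j$ and with $k$ columns, such that for every $w\in\mathbb R^k$ and every admissible $g$,
\begin{equation}\label{parts}
E\bigl[(w\cdot Z)\,g(X,\Omega)\bigr]=E\bigl[\mathcal D_wg(X,\Omega)\bigr],\qquad
\mathcal D_w=(\Pi w)\cdot\nabla_x+(\Xi w)\cdot\nabla_\omega .
\end{equation}
In particular, if $w\ge0$, then $\mathcal D_wS=\zeta\cdot w\ge0$ and $\mathcal D_w\Omega_{ij}\ge0$ for $i<j$.
\end{lemma}

\begin{proof}
Regard $\hat X=(X,\Omega)$ as a diffusion with drift $b$, constant degenerate covariance matrix $\Gamma$, and generator $\mathcal A=b\cdot\nabla+\frac12\Gamma_{lj}\partial_l\partial_j$. Repeated indices are summed. Equation \eqref{Omega} can be written
\[
\dot\Omega=-T\Omega-\Omega T^\top+q'(S)\bigl(e_1\zeta^\top-\zeta e_1^\top\bigr),
\]
so the Jacobian of $b$ is
\[
\hat M=\begin{pmatrix}M&0\\K&M^{[2]}\end{pmatrix},\qquad
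K_{(ij),l}=d_1q''(S)\,\zeta_j\,1_{\{i=l=1\}} .
\]
Along any trajectory $\Omega$ stays bounded, in terms of its initial value only. By Lemma~\ref{positive} and the block triangular form, the propagator of $\hat M$ decays exponentially, with deterministic constants. Hence the derivative $J_t$ of the flow with respect to its initial point decays exponentially. So do the higher derivatives of the flow, since they solve the same linear equation forced by products of lower derivatives.

\emph{Step 1: the coefficients.} Let $\hat\Pi$ be the bounded stationary solution of
\begin{equation}\label{Pi}
\frac{d}{dt}\hat\Pi=\hat M\hat\Pi-(\hat M\hat\Pi)^\top,\qquad \hat\Pi+\hat\Pi^\top=\Gamma .
\end{equation}
It exists and is unique, because the antisymmetric part $O$ of $\hat\Pi$ solves $\dot O=\hat MO+O\hat M^\top$ plus a bounded term. The upper left block satisfies a closed equation. Since $Mh=-C+q'(S)e_1\eta^\top$, comparison with \eqref{Omega} shows that this block is $\Pi$.

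Call the lower left block $\Xi$. The upper right block is then $-\Xi^\top$, and \eqref{Pi} gives
\[
\dot\Xi=M^{[2]}\Xi+\Xi M^\top+K\Pi,\qquad
(K\Pi)_{(ij),l}=q''(S)\,\zeta_j\zeta_l\,1_{\{i=1\}}\ge0 .
\]
Lemma~\ref{positive} now gives $\Xi\ge0$.

\emph{Step 2: the identity.} For a vector $\gamma$ of admissible functions, put $\gamma^t(y)=E_y[J_t^\top\gamma(\hat X_t)]$. The components of $\gamma^t$ are admissible. They and their derivatives tend to zero as $t\to\infty$, uniformly for bounded $\omega$. The Markov property and It\^o's formula give $\partial_t\gamma^t=\mathcal A\gamma^t+\hat M^\top\gamma^t$. For a matrix $R$ with $R+R^\top=\Gamma$, define
\[
H_t(y,R)=b_j(y)\gamma_j^t(y)+R_{lj}\,\partial_l\gamma_j^t(y).
\]
Omitting the superscript $t$, we compute
\begin{align*}
\partial_tH&=b_j\mathcal A\gamma_j+\gamma_j\mathcal Ab_j+R_{lj}\mathcal A\partial_l\gamma_j
+(\hat MR+R\hat M^\top)_{lj}\partial_l\gamma_j,\\
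\mathcal AH&=b_j\mathcal A\gamma_j+\gamma_j\mathcal Ab_j+R_{lj}\mathcal A\partial_l\gamma_j
+(\Gamma\hat M^\top)_{lj}\partial_l\gamma_j .
\end{align*}
The first line uses $R_{lj}\partial_l\partial_j=\frac12\Gamma_{lj}\partial_l\partial_j$. The difference of the two lines is $(\hat MR-(\hat MR)^\top)_{lj}\partial_l\gamma_j$. By \eqref{Pi}, the process $H_{t-u}(\hat X_u,\hat\Pi_u)$, $0\le u\le t$, is therefore a local martingale. It is a martingale because $b$ grows linearly and $X$ has all moments. By stationarity,
\[
EH_0(\hat X,\hat\Pi)=EH_t(\hat X,\hat\Pi)\longrightarrow0\qquad(t\to\infty).
\]
Taking $\gamma=(gw,0)$ gives \eqref{parts}.
\end{proof}

\subsection{Interpolation to a Normal Variable}

Let $N$ be a standard normal variable independent of everything else.

\begin{lemma}\label{interp}
Let $f$ be smooth and odd, concave on $[0,\infty)$, and constant for all large arguments. Then $Ef(I)\ge Ef(\beta+\sqrt zN)$.
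\end{lemma}

\begin{proof}
We work with a fixed $\eps>0$ until Step 5. For $0\le w\le\one$ with $w\ne0$, put
\begin{equation}\label{V}
\begin{split}
s&=z-(\one-w)^\top C(\one-w),\\
V&=I+w\cdot Z+\sqrt sN=\beta-(\one-w)\cdot Z+\sqrt sN .
\end{split}
\end{equation}
Thus $V\to I$ as $w\to0$, and $V=\beta+\sqrt zN$ at $w=\one$.

\emph{Step 1: $s$ is positive.} Let $\chi(t)=w\cdot m(t)$, so that $0\le\chi\le\bar F$. By \eqref{C} and $w_j^2\le w_j$,
\begin{align*}
s=2w\cdot\eta-w^\top Cw
&\ge\int_0^\infty\bigl[\chi+(c^2-1)(2\chi\bar F-\chi^2)\bigr]dt\\
&\ge\int_0^\infty\bigl[\chi(1-2\bar F)+\chi^2\bigr]dt .
\end{align*}
By reversibility, $m_j(t)/r_j=d_1(e^{-tT})_{1j}$, which is the density of the passage time from $j$ to $0$. This time is stochastically at least as large as a service time, so $\int\bar Fm_j\le r_j/2$. Hence $\int\chi(1-2\bar F)\ge0$ and $s>0$.

\emph{Step 2: the derivative along a path.} Note that
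$T^\top(\one-w)=A^\top w+d_1(1-w_1)e_1$. For any vector $u$, equations \eqref{X} and \eqref{zeta} give
\begin{equation}\label{DV}
\mathcal D_uV=-(\one-w)^\top Cu+\kappa(u),
\end{equation}
where
\[
\kappa(u)=u^\top\Omega\bigl(A^\top w+d_1(1-w_1)e_1\bigr)+(1-w_1)\,q'(S)\,\zeta\cdot u .
\]
Let $w$ depend smoothly on a parameter $\tau$. Then $\dot s=2(\one-w)^\top C\dot w$. Apply \eqref{parts} conditionally on $N$, and Gaussian integration by parts in $N$. By \eqref{DV},
\begin{equation}\label{deriv}
\frac d{d\tau}Ef(V)=E\bigl[(\dot w\cdot Z)f'(V)\bigr]+\frac{\dot s}2Ef''(V)
=E\bigl[\kappa(\dot w)f''(V)\bigr].
\end{equation}

\emph{Step 3: the choice of the path.} Write $\kappa=\kappa(w)$. We choose a path, in two pieces, on which $\kappa(\dot w)=\ell\kappa$ for a deterministic $\ell\ge0$.

The first piece is $w=\tau e_1$ for $0<\tau\le1$. Here $\ell=1/\tau$ and
\begin{equation}\label{k1}
\kappa=\tau^2d_2\Omega_{12}+\tau(1-\tau)\eta_1q'(S).
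\end{equation}
If $k=1$, the first term is absent and the path is complete.

For the second piece, let $p(\tau)=e^{\tau A^\top}e_1$ and $w=p/p_1$, for $0\le\tau<\infty$. The entry $p_j(\tau)$ is the probability that the chain generated by $A$, started at $j$, is at $1$ at time $\tau$. Birth--death chains are stochastically monotone, so $0\le w\le\one$. Every $p_j$ tends to $r_1$, so $w$ runs from $e_1$ to $\one$. By reversibility, $p_1$ is a mixture of nonincreasing exponentials. Therefore
\[
\dot w=A^\top w+\ell w,\qquad \ell=-\dot p_1/p_1\ge0,\qquad \int_0^\infty\ell\,d\tau=\log(1/r_1).
\]
Since $w_1=1$ and $\Omega$ is antisymmetric, $\kappa(A^\top w)=0$. Hence $\kappa(\dot w)=\ell\kappa$, and
\begin{equation}\label{k2}
\kappa=p_1^{-2}\,p^\top\Omega A^\top p=p_1^{-2}d_2\bigl(e^{\tau A}\Omega e^{\tau A^\top}\bigr)_{12}.
\end{equation}

By \eqref{k1}, \eqref{k2} and Lemma~\ref{positive} with $\theta=1$, on both pieces $\kappa$ is a combination of $q'(S)$ and the $\Omega_{ij}$, $i<j$, with deterministic nonnegative coefficients. Since $q$ is convex, Lemma~\ref{ibp} gives
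\begin{equation}\label{signs}
\kappa\ge0,\qquad \mathcal D_w\kappa\ge0 .
\end{equation}

\emph{Step 4: the sign of the derivative.} We claim that
\begin{equation}\label{skew}
E\bigl[\kappa f''(V)\bigr]\le f'(0)\,EI^-,\qquad I^-=\max(-I,0).
\end{equation}
Put $\sigma=\kappa+w\cdot\eta>0$. By \eqref{V} and \eqref{DV}, $\mathcal D_wV+s=\sigma$. Regarding $\sigma$ as a function of $\kappa$, define
\[
g(v,\kappa)=\frac\kappa\sigma\int_v^\infty\exp\Bigl(\frac{v^2-x^2}{2\sigma}\Bigr)\bigl(-f''(x)\bigr)dx .
\]
Differentiation gives
\begin{equation}\label{ode}
\sigma\,\partial_vg-vg=\kappa f''(v).
\end{equation}
Because $f''$ is odd, the lower limit $v$ may be replaced by $|v|$. On the resulting range, $-f''(x)\ge0$ and $v^2-x^2\le0$. It follows that, for $\kappa\ge0$,
\[
0\le g\le f'(0),\qquad \partial_\kappa g\ge0 .
\]
Also $g$ vanishes for large $|v|$. After a smooth cutoff at negative values of $\kappa$, which do not occur, $g(V,\kappa)$ is admissible for each value of $N$. Since $V-I=w\cdot Z+\sqrt sN$, formula \eqref{parts} and Gaussian integration by parts give
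\[
E\bigl[(V-I)g\bigr]=E\bigl[\sigma\,\partial_vg\bigr]+E\bigl[\partial_\kappa g\;\mathcal D_w\kappa\bigr]
\ge E\bigl[\sigma\,\partial_vg\bigr],
\]
where we used \eqref{signs}. By \eqref{ode}, $E[\kappa f''(V)]\le-E[Ig]\le f'(0)EI^-$. This proves \eqref{skew}.

\emph{Step 5: passage to the limit.} Integrate \eqref{deriv} from $w=\tau_0e_1$ to $w=\one$ and use \eqref{skew}. With $s_0$ the value of $s$ at the starting point,
\[
Ef(\beta+\sqrt zN)\le Ef\bigl(I^\eps+\tau_0Z_1^\eps+\sqrt{s_0}N\bigr)
+f'(0)\,E(I^\eps)^-\log\frac1{\tau_0r_1}.
\]
Let $\eps\downarrow0$. The last term vanishes by Lemma~\ref{smooth}, because the limit $I$ is nonnegative. Then let $\tau_0\downarrow0$, so that $s_0\to0$. The function $f$ is bounded and continuous, and the lemma follows.
\end{proof}

\subsection{Proof of the Bounds}

\begin{proof}[Proof of Proposition~\ref{main}]
\textbf{Upper bound.} For $x>0$, let $f_x(v)=\max(-x,\min(v,x))$. Convolving $f_x$ with an even mollifier of small support gives functions to which Lemma~\ref{interp} applies, and these converge uniformly to $f_x$. Hence
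\begin{equation}\label{cx}
E\min(I,x)\ge Ef_x(\beta+\sqrt zN)=E\min(I^*,x).
\end{equation}
The equality is the reflection principle: Brownian paths that reach $0$ contribute nothing to the expectation of an odd function. Since $EI=EI^*=\beta$, inequality \eqref{cx} is the asserted convex order. Dividing by $x$ and letting $x\downarrow0$ gives
\[
1-\alpha(\beta)=P\{I>0\}\ge1-2\bar\Phi(\beta/\sqrt z).
\]

\textbf{Lower bound.} Let $g$ be bounded, smooth and nondecreasing, with bounded derivatives. Formula \eqref{parts} with $w=\one$, together with \eqref{zeta}, gives
\[
E\bigl[(\beta-I^\eps)g(S^\eps)\bigr]=E\bigl[(\one\cdot\zeta)g'(S^\eps)\bigr]\ge zEg'(S^\eps).
\]
By Lemma~\ref{smooth},
\begin{equation}\label{stein}
E\bigl[\min(S,\beta)g(S)\bigr]\ge zEg'(S).
\end{equation}
Since $S$ has a density, mollification extends \eqref{stein} to all bounded nondecreasing Lipschitz functions. Let $\alpha_0=\HW(\beta/\sqrt z)$ and take
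\[
g(x)=\frac{\alpha_0}{\sqrt z}\,\frac{\Phi(y)}{\phi(y)},\qquad y=\frac{\min(x,\beta)}{\sqrt z}.
\]
This is such a function, and $zg'(x)-\min(x,\beta)g(x)=\alpha_0-1_{\{x>\beta\}}$ for $x\ne\beta$. Thus \eqref{stein} says that $\alpha_0\le P\{S>\beta\}$.
\end{proof}

\begin{remark}\label{one}
When $k=1$, we have $\Omega=0$ and \eqref{stein} is an equality. The lower bound is then exact, with $z=(1+c^2)/2$.
\end{remark}

\begin{corollary}\label{staff}
For the system of Section~\ref{model}, suppose that $P\{Q_n\ge n\}\to\alpha\in(0,1)$. Let $\psi$ solve $\HW(\psi)=\alpha$, and put
\[
L^*=\sqrt z\,\psi,\qquad U^*=\sqrt z\,\Phi^{-1}(1-\alpha/2).
\]
Then
\[
L^*\le\liminf_{n\to\infty}(1-\rho_n)\sqrt n\le\limsup_{n\to\infty}(1-\rho_n)\sqrt n\le U^* .
\]
\end{corollary}

\begin{proof}
Up to a change of the time unit, increasing $\rho_n$ lengthens all service times. Under FCFS this delays every departure, so $Q_n$ is stochastically increasing in $\rho_n$. If $(1-\rho_n)\sqrt n\ge\beta>U^*$ along a subsequence, then $\alpha\le\alpha(\beta)\le2\bar\Phi(\beta/\sqrt z)<\alpha$. If $(1-\rho_n)\sqrt n\le\beta<L^*$ along a subsequence, then $\alpha\ge\alpha(\beta)\ge\HW(\beta/\sqrt z)>\alpha$. Both are impossible.
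\end{proof}

\begin{remark}
For hyper-exponential service, \eqref{bounds} sharpens both estimates of \cite{goldberg}. For every $\beta$, the delay probability is between one and two times $\bar\Phi(\beta/\sqrt z)$, because $\phi(x)\ge x\bar\Phi(x)$ implies $\HW\ge\bar\Phi$. As $\beta\to0$, all limit points of $\sqrt z\,(1-\alpha(\beta))/\beta$ lie in $[\sqrt{2/\pi},\sqrt{\pi/2}\,]$.
\end{remark}

\section{Sharpness of the Upper Bound}\label{sharp}

We now separate the time scales of the job types. Informally, if the $j$ slowest types together exceed their mean load by more than the spare capacity, they do so for long enough to saturate the system. Delay therefore occurs when a random walk indexed by $j$ crosses $\beta$. Separated time scales are used for mean waiting times in \cite{ghdz}, and the linear lower bound \eqref{linear} is in the spirit of \cite[Theorem 4]{gg}.

\begin{proposition}\label{best}
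Fix the law of $\xi$ and $\beta>0$. There is a sequence of hyper-exponential distributions along which $z\to1$ and $\alpha(\beta)\to2\bar\Phi(\beta)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{smooth}, $D=X^0-X^1\ge0$. Since $S=G+d_1D_1$ and $q(S)\ge S-\beta$, we have $\dot D\ge AD+(G-\beta)e_1$. Integrating from $-t$ to $0$ gives, for every $t>0$,
\begin{equation}\label{linear}
S(0)-\beta\ge\int_{[0,t]}\bigl(G(-x)-\beta\bigr)\nu(dx),
\end{equation}
where $\nu$ has a unit atom at $0$ and density $d_1p_1(x)\in[1,d_1]$. The stationary covariance matrix of $TX^1$ is $C$. Hence, for $x\ge0$,
\[
E[G(0)G(x)]=\one^\top e^{-xT}\eta=\sum_iv_ie^{-\mu_ix},\qquad
v_i=\frac{P_i}{\mu_i}+(c^2-1)\sum_l\frac{P_iP_l}{\mu_i+\mu_l}.
\]

Fix $k\ge2$. For $0<\delta<1$ take
\[
\mu_i=\frac{k\delta^{k-i}}{\sum_l\delta^{k-l}},\qquad P_i=\frac{\mu_i}k,\qquad
t_j=\delta^{j-k+1/2}\quad(1\le j<k).
\]
The mean service time is $1$, and $d_1\le k$. As $\delta\to0$, we have $v_i\to1/k$ for $i<k$ and $v_k\to(1+c^2)/(2k)$. Thus $z=\sum_iv_i\to1+(c^2-1)/(2k)$.

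Let $\nu_j$ be the restriction of $\nu$ to $[0,t_j]$, normalized to have mass $1$, and put $G_j=\int G(-x)\nu_j(dx)$. The measure $\nu_j$ has an atom of mass at most $1/t_j\to0$ and a density of at most $k/t_j$. Also $\mu_it_j$ tends to $0$ if $i\le j$ and to $\infty$ if $i>j$. Consequently
\[
\iint e^{-\mu_i|x-y|}\nu_j(dx)\nu_l(dy)\to1_{\{i\le\min(j,l)\}},\qquad
E[G_jG_l]\to\frac{\min(j,l)}k .
\]
So the Gaussian vector $(G_j)_{j<k}$ converges in law to $(B(j/k))_{j<k}$, where $B$ is a standard Brownian motion. By \eqref{linear},
\[
\liminf_{\delta\to0}\alpha(\beta)\ge P\Bigl\{\max_{j<k}B(j/k)>\beta\Bigr\}.
\]
The right side tends to $2\bar\Phi(\beta)$ as $k\to\infty$. A diagonal sequence and the upper bound in \eqref{bounds} complete the proof.
\end{proof}

\begin{corollary}
For every law of $\xi$ allowed in Section~\ref{model} and every $\alpha\in(0,1)$, the factors $\psi$ and $\Phi^{-1}(1-\alpha/2)$ in Corollary~\ref{staff} are the best that hold for all hyper-exponential distributions.
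\end{corollary}

\begin{proof}
For $\psi$, see Remark~\ref{one}. If $0<\beta<\Phi^{-1}(1-\alpha/2)$, Proposition~\ref{best} gives distributions with $\alpha(\beta)>\alpha$ and with $z$ arbitrarily close to $1$. By monotonicity in $\rho_n$, they need $\liminf(1-\rho_n)\sqrt n\ge\beta$ to meet the target.
\end{proof}

\section{Application and Numerical Comparison}\label{apply}

For a large cloud of the MWT class with traffic intensity $\rho$, Corollary~\ref{staff} gives the heavy traffic sizing rule
\[
\Bigl(\frac{L^*}{1-\rho}\Bigr)^2\lesssim n\lesssim\Bigl(\frac{U^*}{1-\rho}\Bigr)^2 .
\]
The upper value is asymptotically safe, and it amounts to sizing an infinite-server model for the target $\alpha/2$. With Poisson arrivals it requires only the mean of the service time. Some values of the constants are given below.

\begin{center}
\begin{tabular}{c|cccc}
$\alpha$&0.005&0.05&0.15&0.5\\\hline
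$L^*/\sqrt z$&2.61&1.74&1.22&0.51\\
$U^*/\sqrt z$&2.81&1.96&1.44&0.67\\
$U^*/L^*$&1.07&1.13&1.18&1.33
\end{tabular}
\end{center}

For Poisson arrivals, the explicit bounds of \cite[Proposition 1]{zss} are
\[
L=\psi\max_i\sqrt{P_i/\mu_i},\qquad U=\psi_U\sum_i\sqrt{P_i/\mu_i},\qquad \HW(\psi_U)=\alpha/k .
\]
If $k\ge2$, the maximum is less than $1$ and the sum is greater than $1$. Also $\psi_U\ge\Phi^{-1}(1-\alpha/2)$, since $\HW\ge\bar\Phi$. Hence $L<L^*$ and $U^*<U$ for every such distribution.

The example in \cite{zss} has rates proportional to $(1,8,20)$, probabilities $(0.6,0.25,0.15)$ and $\alpha=0.005$. There $[L,U]\approx[2.53,3.85]$, while $[L^*,U^*]\approx[2.61,2.81]$. At $\rho=0.95$, the range for the number of machines shrinks from about $2570$--$5930$ to about $2730$--$3150$. These figures are evaluations of the limit formulas, not bounds for finite $n$.

\section{Conclusion}\label{conclude}

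For the GI/H/n queues of Section~\ref{model}, the Halfin--Whitt delay probability lies between Whitt's approximation and twice the infinite-server value, and both ends are sharp. For a given peakedness, the spare capacity needed in the MWT class therefore stays in a fixed interval however many job types there are. The proof uses the hyper-exponential form through the tridiagonal representation of Lemma~\ref{stages}. We do not know whether the factor 2 remains valid for all service distributions.

\end{document}
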